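# Sharp Limits on Scheduling Concurrent Stochastic-Duration Experiments

Claude

*Autonomous unpublished manuscript*

## Abstract

Azimi, Fern and Fern (2011) schedule $n$ experiments with i.i.d. durations of mean $\mu$ within a horizon $h$, aiming to maximize the cumulative number of prior experiments (CPE). We bound the expected CPE of every online policy. At load $\lambda=n\mu/h$, the eager policy that keeps $\lambda$ labs busy loses $\lambda-1$ units of CPE per experiment relative to sequential execution. For every duration distribution with finite mean, we show that no policy recovers more than half of this loss as $n\to\infty$. When durations have a density and labs are unlimited, we find the exact limit of the best possible recovery as $n\to\infty$ and then $\lambda\to\infty$. It is a chi-square divergence, possibly infinite, between the normalized survival function of the durations and its normalized Wiener–Hopf factor. It vanishes only for exponential durations. For gamma durations, the best recovery is bounded when the shape is at most 2 and grows linearly in $\lambda$ when the shape exceeds 2.

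## 1 Introduction

We study when to start costly experiments whose durations are random. An experiment that starts late can be chosen using more results, but a deadline forces experiments to overlap. Azimi, Fern and Fern [1] formalized this tension for Bayesian optimization. Their objective, CPE, counts the results available at the start of each experiment and adds up these counts.

They proved that uniform schedules maximize CPE among staged schedules with a given number of stages. They also designed a policy switching method that, given accurate simulations, nearly matches the best of its base policies. These guarantees compare a scheduler with a restricted class. Later work compares synchronous and asynchronous Bayesian optimization under random durations [7]. The CPE lost to overlap also appears, as total delay, in guarantees for online learning [10] and asynchronous gradient descent [8]. We know of no earlier nontrivial bound on the CPE of arbitrary online policies with general random durations.

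Consider the eager baseline of [1], called OnMEL there, which keeps $k$ labs busy. Each new experiment misses $k-1$ pending results. With constant durations, batches of size $k$ have the same throughput and miss only $(k-1)/2$ results on average, a comparison also found in [8]. The scheduling methods of [1] beat the eager baseline by wide margins in simulation. Could a better scheduler widen those margins further, and would they survive a change of duration distribution?

We first prove a lower bound on overlap for all online policies and all duration distributions with finite mean (Section 4). It shows that the factor of two above is the largest possible in the long run. We then assume a density and unlimited labs, and show that the bound gives the exact limiting gain over the eager policy at high load (Section 5). For finite mixtures of exponentials, a simple threshold rule nearly attains the bound. Section 6 works out examples, including the setting simulated in [1]. All results concern CPE, and we make no claim about optimization regret.

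## 2 Problem Setup

Durations $X_1,X_2,\dots$ are i.i.d. copies of a positive random variable $X$, independent of the chosen inputs and their outcomes. The distribution is known, with mean $\mu<\infty$ and survival function $S(t)=\Pr(X>t)$. A possibly randomized *policy* chooses start times $0\le s_1\le\dots\le s_n$ from what it has observed so far. Experiments are never aborted. The finishing time is $T=\max_i(s_i+X_i)$.

Our lower bounds use only the following consequence of this model.

**(NA)** Given the history at the start of experiment $j$, its duration has the law of $X$. If an earlier experiment is still running and has age $a$, its duration is conditionally independent of $X_j$ and has the law of $X$ given $X>a$.

The *overlap* of an execution is
$$D=\#\{i<j:\ s_i+X_i>s_j\},\qquad\text{so that}\qquad \mathrm{CPE}=\binom n2-D .$$
For continuous durations, the eager policy with $k$ labs has $D=(k-1)n-\binom k2$ and $T\sim n\mu/k$.

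With a horizon $h$, only experiments completed by time $h$ contribute to CPE. Let $\mathrm{OPT}(n,h)$ be the supremum of the expected CPE over all policies with unlimited labs. At *load* $\lambda>0$, define the optimal loss per experiment and the *gain* by
$$d(\lambda)=\limsup_{n\to\infty}\frac1n\left[\binom n2-\mathrm{OPT}(n,n\mu/\lambda)\right],\qquad G(\lambda)=\lambda-1-d(\lambda).$$
For integer $\lambda$, the gain is the most that can be added to the CPE per experiment of the eager policy at the same throughput.

Our lower bounds on $d$ also hold with $\liminf$ and with any limit on the labs. Our upper bounds on $d$ use policies that complete all $n$ experiments by time $h$ with probability tending to 1. Thus the results on $d$ and $G$ remain true if completion is required with a fixed probability $p<1$, as in [1].

## 3 Overview of General Approach

Let $K(t)=S(|t|)$. Its Fourier transform is
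$$\hat K(\omega)=\frac{2\,E[\sin\omega X]}{\omega},\qquad \hat K(0)=2\mu .$$
If start times are fixed in advance, then $E[D]=\sum_{i<j}K(s_j-s_i)$ is the energy of particles with pair potential $K$. Bounding such energies by positive definite minorants is classical [11, 3]. It is also known that the sign of $\hat K$ decides whether a uniform density is optimal when particles are dense [9, 12].

For online policies the energy formula fails, because $s_j$ depends on $X_i$. We handle this by giving a running experiment of age $a$ the weight $g(a)/S(a)$ for a chosen function $g$, as in inverse probability weighting [6]. The expected integral of the total weight is the same for every policy. The expected integral of its square is controlled by $E[D]$. The Cauchy–Schwarz inequality then gives a lower bound.

To match the bound, we start experiments on a fine grid and adjust the rate slightly in response to early and late completions. Choosing the response reduces to linear prediction of a stationary process with covariance $K$. This use of spectral factorization follows the tradition of linear-quadratic control [14]. The factor that solves the prediction problem turns out to be the right $g$ for the lower bound.

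All proofs are in Appendix A.

## 4 Lower Bounds on Overlap

### 4.1 Certificates

For a measurable function $g:[0,\infty)\to\mathbb C$, write
$$A=\left|\int_0^\infty g\right|,\qquad B=\int_0^\infty\frac{|g|^2}{S},\qquad R_g(a)=\operatorname{Re}\int_0^\infty g(t+a)\overline{g(t)}\,dt .$$
Here $0/0=0$ and $x/0=\infty$ for $x>0$. If $B<\infty$, then $g\in L^1\cap L^2$. We call $g$ a *certificate* if $B<\infty$ and $R_g(a)\le S(a)$ for all $a\ge0$.

**Theorem 1.** *Let $g$ be a certificate. Every policy that starts all $n$ experiments satisfies*
$$E[D]\ \ge\ \frac{n^2A^2}{2E[T]}-\frac{nB}{2}.$$
*Moreover, $d(\lambda)\ge A^2\lambda/(2\mu)-B/2$ for every $\lambda>0$.*

### 4.2 Comparison with Staged Schedules

Split $n$ experiments into $N$ stages whose sizes differ by at most one, and let $D_N(n)$ be the number of pairs sharing a stage. Proposition 1 of [1] says that no safe execution of an $N$-stage schedule has smaller overlap. For constant durations, Turán's theorem [13] extends this to every schedule of length $N\mu$. The next result extends it to every distribution and every online policy.

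Let $\mu_2=\int_0^\infty S^2=E[\min(X_1,X_2)]$.

**Corollary 1.** *Every policy that starts all $n$ experiments and has $E[T]\le N\mu$ satisfies $E[D]\ge D_N(n)$. If $S(a+t)\le S(a)S(t)$ for all $a,t\ge0$, then it satisfies*
$$E[D]\ge\frac{\mu}{\mu_2}\,D_N(n).$$
*For every distribution with finite mean, $G(\lambda)\le(\lambda-1)/2$.*

The condition on $S$ holds for all log-concave densities, the class used for staged scheduling in [1]. Constant durations attain the first bound, and they attain the last bound at every integer load.

## 5 Optimal Online Scheduling

In this section $X$ has a density.

### 5.1 When the Gain Is Linear

We first show that the Fourier criterion for fixed configurations [9, 12] remains valid against all online policies.

**Theorem 2.** *Suppose $X$ has a density and finite mean. As $\lambda\to\infty$:*

1. *If $\hat K(\omega)<0$ for some $\omega$, then $G(\lambda)\ge|\hat K(\omega)|\lambda/(4\mu)-O(1)$.*
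2. *If $\hat K\ge0$ everywhere, then $G(\lambda)=o(\lambda)$.*

### 5.2 The Exact Limiting Gain

Suppose $\hat K\ge0$. Then $K$ is the covariance of a centered, mean-square continuous stationary process $(Z_t)$ with variance 1. Let $V(a)$ be the variance of the projection of $Z_0$ onto the closed linear span of $\{Z_t:t\ge a\}$. We use the following classical result.

**Prediction theorem (Krein, Wiener; see [4, Ch. XII] and [5]).** *If $\int\log\hat K(\omega)\,(1+\omega^2)^{-1}d\omega=-\infty$, then $V\equiv1$. Otherwise there is a real $g_*\in L^2[0,\infty)$, called the outer or Wiener–Hopf factor, with*
$$\int_0^\infty e^{-zt}g_*(t)\,dt=\exp\left(\frac1{2\pi}\int_{\mathbb R}\frac{z\log\hat K(\omega)}{z^2+\omega^2}\,d\omega\right)\qquad(z>0).$$
*It satisfies $R_{g_*}=S$ and $V(a)=\int_a^\infty g_*^2$.*

Define
$$\chi=\frac12\int_0^\infty\frac{g_*(t)^2}{S(t)}\,dt-1 .$$
Set $\chi=\infty$ if $\hat K$ is negative somewhere or the logarithmic integral diverges.

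When $\chi<\infty$, the factor $g_*$ is a certificate with $\int g_*=(\int_{\mathbb R}K)^{1/2}=\sqrt{2\mu}$. Expanding the square gives
$$\chi=\int_0^\infty\frac{\big(g_*/\sqrt{2\mu}-S/\mu\big)^2}{S/\mu}\,dt. \tag{1}$$
So $\chi$ is the chi-square divergence of the normalized, possibly signed, factor from the density $S/\mu$.

We now describe a policy whose gain approaches $\chi$. Choose ages $0=a_0<\dots<a_J$ with $S(a_J)>0$. For $1\le k\le J$, choose a continuous real function $\psi_k$ with compact support in $(a_k,\infty)$. Put
$$\Delta_k(X)=\frac{\mathbf 1[X>a_k]}{S(a_k)}-\frac{\mathbf 1[X>a_{k-1}]}{S(a_{k-1})},\qquad U(t;X)=-\sum_{k=1}^J\Delta_k(X)\,\psi_k(t).$$
The value $U(t;X)$ is known $t$ time units after the experiment starts, so Algorithm 1 is a valid policy.

---

**Algorithm 1** Grid scheduling with feedback.

**Input:** a small spacing $\delta$ and the response $U$. Set $\eta=\delta^{1/4}$.

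At each time $j\delta$, for $j=1,2,\dots$, until $n$ experiments have started:

1. Start a *regular* experiment, and denote its duration by $X_j$.
2. Compute $v_j=\delta\sum_{i<j}U((j-i)\delta;X_i)$, using simulated durations for the finitely many relevant $i\le0$.
3. Clip $v_j$ to $[-\eta,\eta]$, obtaining $\tilde v_j$.
4. With probability $p_j=\eta+\tilde v_j$, start one *extra* experiment.

---

To state its performance, let
$$\sigma_k^2=\frac1{S(a_k)}-\frac1{S(a_{k-1})},\qquad \Phi(\psi)=2\int\psi S-\iint K(s-t)\psi(s)\psi(t)\,ds\,dt .$$

**Lemma 1.** *If $X$ has a density and finite mean, then for every choice of ages and functions as above,*
$$\liminf_{\lambda\to\infty}G(\lambda)\ \ge\ -\frac12+\frac12\sum_{k=1}^J\sigma_k^2\,\Phi(\psi_k).$$

Optimizing these choices matches Theorem 1 and gives our main result.

**Theorem 3.** *If $X$ has a density and finite mean, then $G(\lambda)\le\chi$ for every $\lambda$, and*
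$$\lim_{\lambda\to\infty}G(\lambda)=\chi\in[0,\infty].$$
*Furthermore, $\chi=0$ if and only if $X$ is exponential.*

When $\chi$ is finite, this determines the optimal expected CPE through its term of order $n$:
$$\mathrm{OPT}(n,h)=\binom n2-\frac{n^2\mu}{h}+\big(1+\chi+o(1)\big)\,n,$$
where first $n\to\infty$ at fixed load and then the load tends to infinity.

### 5.3 A Weighted Eager Policy

The proof of Theorem 1 suggests keeping the total weight nearly constant. Give a running experiment of age $a$ the weight $w(a)=g_*(a)/S(a)$. The *weighted eager policy* with level $y$ starts a new experiment whenever the total weight is at most $y$, until $n$ have started. For exponential durations $w$ is constant, and this is the ordinary eager policy.

**Theorem 4.** *Suppose $X$ is a finite mixture of exponentials. There is a constant $C$, depending only on the distribution, such that for all $n\ge2$ and $y\ge1$ the weighted eager policy uses at most $Cy$ labs and satisfies*
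$$\left|E[T]-n\sqrt{2\mu}/y\right|\le C\,(n/y^2+\log n).$$
*Among policies that run all $n$ experiments with the same or smaller $E[T]$, none exceeds its expected CPE by more than $C(n/y+y^2\log n)$.*

The gap is $o(n)$ when $1\ll y\ll\sqrt{n/\log n}$.

## 6 Examples

**Gamma and Uniform Durations.** Familiar distributions give bounded, slowly growing and linear gains.

**Proposition 1.** *For gamma durations with shape $\kappa$, we have $\chi<\infty$ if $0<\kappa\le2$, and $G(\lambda)=\Theta(\lambda)$ if $\kappa>2$. At $\kappa=2$,*
$$\chi=2\int_0^\infty\frac{e^{-t}}{1+t}\,dt-1\approx0.193 .$$
*For uniform durations on $[0,1]$, we have $G(\lambda)\to\infty$, and $G(\lambda)\le1+\frac12\log\lambda$ for $\lambda>1$.*

Thus, for shape 2 and any number of eager labs, no scheduler with the same throughput adds even one fifth of a prior experiment per experiment in the long run. This includes policy switching with any policy generator.

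**Truncated Normal Durations.** The simulations in [1] use $n=20$ and a normal distribution with mean 1 and variance 0.1, truncated at zero. Here $E[\sin4X]\approx e^{-0.8}\sin4<0$, so the gain is linear in the load. This is consistent with the large margins reported there.

For this distribution $\mu\approx1.001$ and $\mu_2\approx0.823$, so $\mu/\mu_2>1.21$. Since $D_N(20)=40,30,24$ for $N=4,5,6$, Corollary 1 gives Table 1. The bound applies to policies with $E[T]\le h$, whereas the reported policies target completion with probability 0.95. The reference value used in [1] is the sequential CPE of 190.

Table 1: Reported CPE and the upper bound, rounded up.

| | $h=4$ | $h=5$ | $h=6$ |
|---|---|---|---|
| OnMEL in [1] | 66 | 91 | 120 |
| Policy switching in [1] | 100 | 118 | 138 |
| Upper bound when $E[T]\le h$ | 142 | 154 | 161 |

## 7 Summary and Future Work

We bounded the expected CPE of all online policies and showed that, in the long run, the overlap of the eager policy can at best be halved. For durations with a density and unlimited labs, we identified the exact limit of the gain at high load.

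When this limit is infinite, we have decided whether the growth is linear, but have not found its exact rate or leading constant. Other open questions concern a binding limit on the labs and labs with different duration distributions.

## A Proofs

### Theorem 1

*Proof.* We allow the policy to stop after a random number $m\le n$ of starts, with $D$ and $T$ referring to the started experiments. Put $w=g/S$ and
$$Y_i(t)=w(t-s_i)\,\mathbf 1[s_i\le t<s_i+X_i],\qquad Y=\sum_{i\le m}Y_i .$$
By (NA), conditionally on the history at the start of experiment $i$, the means of $\int Y_i$ and $\int|Y_i|^2$ are $\int g$ and $B$. Since $B<\infty$, all the integrals below converge absolutely.

Fix $i<j$ and condition on the history at the start of $j$. If $i$ has finished, then $Y_i\overline{Y_j}=0$. If $i$ is running with age $a$, then by (NA) the conditional mean of $\operatorname{Re}\int Y_i\overline{Y_j}$ is
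$$\operatorname{Re}\int_0^\infty w(a+t)\frac{S(a+t)}{S(a)}\;\overline{w(t)}\,S(t)\,dt=\frac{R_g(a)}{S(a)}\le1 .$$
Summing over experiments and pairs gives
$$\left|E\int Y\right|=A\,E[m],\qquad E\int|Y|^2\le B\,E[m]+2E[D]. \tag{2}$$
The inequality is an equality if $R_g=S$. Since $Y$ vanishes outside $[0,T]$, Cauchy–Schwarz gives
$$A^2E[m]^2\le E[T]\,\big(B\,E[m]+2E[D]\big). \tag{3}$$
Taking $m=n$ proves the first claim.

For the second claim, let $h=n\mu/\lambda$ and stop starting experiments at time $h$. The CPE is at most $\binom m2-D$. Its shortfall $L$ from $\binom n2$ therefore satisfies
$$L\ge\tfrac12(n-m)(n-1)+D .$$
It suffices to consider sequences of policies with $E[L]=O(n)$, and for these $E[m]=n-O(1)$. Since $\mu<\infty$,
$$E[T]\le h+E\Big[\max_{i\le n}X_i\Big]=h+o(n).$$
Now (3) gives $E[L]/n\ge A^2\lambda/(2\mu)-B/2-o(1)$. □

### Corollary 1

*Proof.* Take $c=\mu$ in general, and $c=\mu_2$ under the additional condition. In both cases $\int S(t)S(t+a)\,dt\le c\,S(a)$. So $g=S/\sqrt c$ is a certificate with $A^2=\mu^2/c$ and $B=\mu/c$.

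Let $\nu(t)$ count the running experiments. Then $Y=\nu/\sqrt c$ and $E\int\nu=n\mu$, so (2) becomes
$$c\,E[D]\ge E\int_0^T\binom{\nu(t)}2\,dt .$$
For nonnegative integers $\nu$ and $k$, the inequality $(\nu-k)(\nu-k-1)\ge0$ says that $\binom\nu2\ge k\nu-\binom{k+1}2$. Taking $k=\lfloor n/N\rfloor$ gives
$$c\,E[D]\ge\mu\left[kn-N\binom{k+1}2\right]=\mu\,D_N(n).$$
Finally, Theorem 1 with $c=\mu$ gives $d(\lambda)\ge(\lambda-1)/2$. □

### Meeting the horizon

The following lemma converts bounds on overlap into upper bounds on $d$.

**Lemma 2.** *Let $h=n\mu/\lambda$. Suppose a sequence of policies, each starting all $n$ experiments, has $\Pr(s_n>(1-\varepsilon)h)=o(1/n)$ for some fixed $\varepsilon>0$. Then $\Pr(T>h)\to0$ and $d(\lambda)\le\limsup_n E[D]/n$.*

*Proof.* The expected number of experiments not completed by time $h$ is at most
$$n\Pr(s_n>(1-\varepsilon)h)+nS(\varepsilon h).$$
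This is $o(1)$, because $\mu<\infty$ implies $tS(t)\to0$. Each such experiment removes at most $n$ from the CPE. □

### Theorem 2

*Proof of part 1.* We may take $\omega>0$. Fix $\rho>\lambda/\mu$, let $\Lambda(t)=\rho(t+\omega^{-1}\sin\omega t)$, and choose $s_j$ by $\Lambda(s_j)=j$. Since $S$ is nonincreasing,
$$\sum_{i<j}S(s_j-s_i)\le\int_{-\infty}^{s_j}S(s_j-t)\,d\Lambda(t)=\rho\,\phi(s_j),$$
where
$$\phi(s)=\mu+\tfrac12\hat K(\omega)\cos\omega s+\left(\int_0^\infty S(t)\sin\omega t\,dt\right)\sin\omega s .$$
Each interval $[s_{j-1},s_j]$, with $s_0=0$, has $\Lambda$-measure 1. Hence $\sum_{j\le n}\phi(s_j)$ differs from $\int_0^{s_n}\phi\,d\Lambda$ by at most $s_n\|\phi'\|_\infty$.

We have $s_n\sim n/\rho$, and the mean of $\phi(s)(1+\cos\omega s)$ over a period is $\mu+\hat K(\omega)/4$. Therefore
$$\limsup_n E[D]/n\le\rho\big(\mu+\hat K(\omega)/4\big)+\|\phi'\|_\infty .$$
Apply Lemma 2 and let $\rho\downarrow\lambda/\mu$. □

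*Proof of part 2.* Equally spaced starts at rate $\rho$ have $E[D]/n\le\sum_{r\ge1}S(r/\rho)\le\rho\mu$. By Lemma 2, $d(\lambda)\le\lambda$.

For the other direction we use the Boas–Kac theorem [2]: a continuous positive definite function vanishing outside $[-r,r]$ is the autocorrelation of some complex $g\in L^2[0,r]$.

Let $\tau=\sup\{t:S(t)>0\}\le\infty$. For $0<\theta<1$ and $0<M<\infty$, put
$$K_{\theta,M}(t)=K(t/\theta)\,(1-|t|/M)_+ .$$
This is a product of continuous positive definite functions. It is at most $K$ and vanishes outside $[-r,r]$, where $r=\min(M,\theta\tau)<\tau$. The corresponding $g$ is a certificate with $B\le1/S(r)$ and $A^2=\int K_{\theta,M}$. Theorem 1 gives
$$\liminf_{\lambda\to\infty}\frac{d(\lambda)}\lambda\ge\frac1{2\mu}\int K_{\theta,M}.$$
The right side tends to 1 as $M\to\infty$ and $\theta\uparrow1$. □

### Lemma 1

*Proof.* For $s\le t$ with $S(t)>0$, the product of $\mathbf 1[X>s]/S(s)$ and $\mathbf 1[X>t]/S(t)$ has mean $1/S(s)$. It follows that the $\Delta_k$ are centered and orthogonal, with variances $\sigma_k^2$. Also, $\Delta_k=\sigma_k^2$ on the event $X>a_k$. Thus $U$ is bounded and centered, and
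$$E\big[U(t;X)\mathbf 1[X>t]\big]=-\sum_k\sigma_k^2\psi_k(t)S(t),\qquad E\big[U(s;X)U(t;X)\big]=\sum_k\sigma_k^2\psi_k(s)\psi_k(t). \tag{4}$$

Given a large $\lambda$, choose $\delta$ so that $(1+\eta)\mu/\delta=\lambda+1/\lambda$, where $\eta=\delta^{1/4}$. Call a quantity *negligible* if it is $O(\delta^q)$ for every $q$.

**Clipping.** Each $v_j$ is a sum of $O(1/\delta)$ independent centered terms, each bounded by $O(\delta)$. So $|v_j|=O(1)$, and Hoeffding's inequality gives
$$\Pr(|v_j|>\eta)\le2\exp(-c\,\delta^{-1/2})$$
for some $c>0$. Hence $\|v_j-\tilde v_j\|_2$ is negligible.

**A stationary version.** Extend Algorithm 1 to all $j\in\mathbb Z$, without stopping. Let $b_j$ indicate an extra start at time $j\delta$, and let $X'_j$ be its duration, drawn independently whether or not it is used. Put $\beta=1+E[b_0]$, which differs negligibly from $1+\eta$.

In the actual run, the starts at time $j\delta$ create at most
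$$W_j=b_j+(1+b_j)\sum_{r\ge1}\Big(\mathbf 1[X_{j-r}>r\delta]+b_{j-r}\mathbf 1[X'_{j-r}>r\delta]\Big)$$
overlapping pairs.

For fixed $\delta$, the sequence $(b_j)$ is bounded and stationary, with a finite range of dependence. Split it into residue classes of independent variables and apply Hoeffding's inequality. For each $\varepsilon>0$, the first $\lceil(1+\varepsilon)n/\beta\rceil$ grid points then supply $n$ starts, except with probability exponentially small in $n$. Since $D\le n^2$, we obtain $\limsup_nE[D]/n\le E[W_0]/\beta$.

For large $\lambda$, our choice of $\delta$ ensures $\beta\mu/\delta>\lambda$. Lemma 2 therefore applies and gives
$$d(\lambda)\le E[W_0]/\beta. \tag{5}$$

**The expected overlap.** Write $I_r=\mathbf 1[X_{-r}>r\delta]$ and $K_r=S(r\delta)$. Given the regular durations, the $b_j$ are independent with means $p_j$, and they do not depend on the extra durations. Hence
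$$E[W_0]=E[p_0]+\sum_{r\ge1}E[(1+p_0)I_r]+\sum_{r\ge1}K_r\,E[(1+p_0)p_{-r}].$$
Both $\sum_rK_r$ and $\|\sum_rI_r\|_2$ are $O(1/\delta)$. Replacing each $p_j$ by $\eta+v_j$ thus causes a negligible error, and
$$E[W_0]=\eta+(1+\eta)^2\sum_{r\ge1}K_r+\sum_{r\ge1}E[v_0I_r]+\sum_{r\ge1}K_rE[v_0v_{-r}]+o(1).$$

We evaluate the three sums as $\delta\to0$. Since $X$ has a density, the Riemann–Lebesgue lemma shows that the fractional part of $X/\delta$ converges in law to the uniform distribution. So
$$\sum_{r\ge1}K_r=E\lfloor X/\delta\rfloor=\frac\mu\delta-\frac12+o(1).$$
By (4), the other two are Riemann sums of continuous, compactly supported functions:
$$\sum_{r\ge1}E[v_0I_r]=-\sum_k\sigma_k^2\,\delta\sum_{r\ge1}\psi_k(r\delta)S(r\delta)\ \longrightarrow\ -\sum_k\sigma_k^2\int\psi_kS,$$
$$\sum_{r\ge1}K_rE[v_0v_{-r}]=\sum_k\sigma_k^2\,\delta^2\sum_{r,q\ge1}K(r\delta)\psi_k((q+r)\delta)\psi_k(q\delta)\ \longrightarrow\ \frac12\sum_k\sigma_k^2\iint K(s-t)\psi_k(s)\psi_k(t)\,ds\,dt.$$
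Substituting into (5) yields
$$d(\lambda)\le\lambda-\frac12-\frac12\sum_k\sigma_k^2\,\Phi(\psi_k)+o(1),$$
which is the claim. □

### Theorem 3

*Proof.* **Upper bound.** If $\chi<\infty$, then $g_*$ is a certificate with $A^2=2\mu$ and $B=2(1+\chi)$. Theorem 1 gives $G(\lambda)\le\chi$.

**Lower bound.** If $\hat K$ is negative somewhere, then $G(\lambda)\to\infty$ by Theorem 2. Otherwise,
$$\Phi(\psi)=1-E\left[\Big(Z_0-\int\psi(t)Z_t\,dt\Big)^2\right].$$
Let $\psi$ range over continuous functions with compact support in $(a,\infty)$. By mean-square continuity, the integrals $\int\psi Z$ are dense in the closed span of $\{Z_t:t\ge a\}$. Hence
$$\sup_\psi\Phi(\psi)=V(a). \tag{6}$$
The functions $\psi_k$ in Lemma 1 can be optimized separately, so
$$\liminf_{\lambda\to\infty}G(\lambda)\ge-\frac12+\frac12\sum_kV(a_k)\left(\frac1{S(a_k)}-\frac1{S(a_{k-1})}\right).$$
The function $V$ is continuous. Refining the partition and then letting $a_J\uparrow\tau=\sup\{t:S(t)>0\}$ gives
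$$\liminf_{\lambda\to\infty}G(\lambda)\ge-\frac12+\frac12\int_{[0,\tau)}V\,d(1/S).$$

Since $S$ is continuous, $1/S(t)\to\infty$ as $t\uparrow\tau$. If the logarithmic integral diverges, then $V\equiv1$ and the right side is infinite. Otherwise $V(a)=\int_a^\infty g_*^2$ and $\int g_*^2=1$. Tonelli's theorem gives
$$\int_{[0,\tau)}V\,d(1/S)=\int_0^\infty g_*(t)^2\left(\frac1{S(t)}-1\right)dt=2\chi+1, \tag{7}$$
with infinite values allowed. In every case $\liminf G(\lambda)\ge\chi$.

**The case $\chi=0$.** For exponential durations $g_*=\sqrt{2/\mu}\,S$, so $\chi=0$. Conversely, if $\chi=0$, then (1) forces $g_*=\sqrt{2/\mu}\,S$ almost everywhere. Define
$$F(z)=\int_0^\infty e^{-zt}S(t)\,dt=\frac{1-E[e^{-zX}]}z,\qquad F(0)=\mu .$$
Because $X$ has a density, $F$ has no zeros in the closed right half-plane, and $zF(z)\to1$ as $|z|\to\infty$ there.

Taking Fourier transforms in $R_{g_*}=S$ gives $|F(i\omega)|^2/\mu=\operatorname{Re}F(i\omega)$. Thus $H=1/F-1/\mu$ is analytic in the right half-plane, continuous on its closure, and purely imaginary on its boundary. By Schwarz reflection, $H$ extends to an entire function of at most linear growth. Since $H(0)=0$ and $H(z)/z\to1$, Liouville's theorem gives $H(z)=z$. Hence $F(z)=1/(z+1/\mu)$, and $X$ is exponential. □

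### Theorem 4

*Proof.* **The weights.** Write $S(t)=\sum_{k=1}^M\pi_ke^{-\theta_kt}$, with $\pi_k>0$ and $0<\theta_1<\dots<\theta_M$. Then
$$\hat K(\omega)=\sum_k\frac{2\pi_k\theta_k}{\theta_k^2+\omega^2}.$$
As a rational function of $\omega^2$, this has one zero between each two consecutive poles and no others. Write these zeros as $-z_k^2$, where $\theta_k<z_k<\theta_{k+1}$. The Laplace transform of $g_*$ is then a positive multiple of
$$\prod_{k<M}(z+z_k)\Big/\prod_{k\le M}(z+\theta_k).$$
Interlacing makes every residue positive, so $g_*$ is a positive combination of all the functions $e^{-\theta_kt}$.

Consequently $w$ is bounded above and away from zero, and $-g_*'\ge\theta_1g_*$. The hazard rate $q=-S'/S$ is at most $\theta_M$. With $c=\theta_M\sup w$, we have
$$w'-qw=g_*'/S\le-\theta_1w,\qquad qw^2\le cw. \tag{8}$$

Let $Y$ be the total weight, so that $E\int Y=nA$ with $A=\sqrt{2\mu}$. Each start occurs at total weight at most $y$, so at most $1+y/\inf w$ labs are used. Also, $Y>y$ on $[0,s_n)$.

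**Excursions above the level.** Put $\varphi(x)=(x-y-w(0))_+^3$ and $u(t)=(Y(t)-y-w(0))_+$. The process $\varphi(Y)$ is zero at the beginning and end of the run, and immediately before and after each start.

An experiment of age $a$ completes at rate $q(a)$. Compensating the completion jumps gives
$$0=E\int_0^T\sum_{i\text{ running}}\Big[\varphi'(Y)\,w'(a_i)+q(a_i)\big(\varphi(Y-w(a_i))-\varphi(Y)\big)\Big]dt,$$
where $a_i=t-s_i$. This identity is valid because the integrand is bounded for fixed $n$, and $E[T]\le n\mu$.

Since $\varphi''$ is nondecreasing, $\varphi(Y-w)-\varphi(Y)\le-w\varphi'(Y)+w^2\varphi''(Y)/2$. Together with (8), this gives
$$\theta_1E\int Yu^2\le c\,E\int Yu .$$
By Cauchy–Schwarz, $E\int Yu^2\le(c/\theta_1)^2nA$. As $Y\ge y$ wherever $u>0$, we obtain $E\int u^2=O(n/y)$.

**Comparison with the lower bound.** The expected time with $Y>y$ is at most $nA/y$, and during that time $|Y-y|\le w(0)+u$. The rest of $[0,T]$ lies in $[s_n,T]$, whose expected length is at most $E[\max_iX_i]=O(\log n)$. On that remaining set, $|Y-y|\le y$. Hence
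$$E\int_0^T|Y-y|=O(n/y+y\log n),\qquad E\int_0^T(Y-y)^2=O(n/y+y^2\log n).$$
The first estimate bounds $|nA-yE[T]|$ and proves the claim about $E[T]$.

Since $R_{g_*}=S$, equality holds in (2). Therefore
$$E\int_0^T(Y-y)^2=nB+2E[D]-2ynA+y^2E[T]\ \ge\ nB+2E[D]-\frac{n^2A^2}{E[T]} .$$
So $E[D]$ exceeds the bound of Theorem 1 by $O(n/y+y^2\log n)$. That bound applies to every policy with the same or smaller $E[T]$. □

### Proposition 1

*Proof.* Rescaling time does not change $G$, so take the gamma scale to be 1. Then
$$\hat K(\omega)=\frac{2\sin(\kappa\arctan\omega)}{\omega\,(1+\omega^2)^{\kappa/2}} .$$
If $\kappa>2$, this is negative somewhere. Theorem 2 and Corollary 1 give $G(\lambda)=\Theta(\lambda)$.

Now let $\kappa\le2$. The function $\hat K$ is positive and continuous. It has order $|\omega|^{-1-\kappa}$ at infinity if $\kappa<2$, and it equals $4(1+\omega^2)^{-2}$ if $\kappa=2$. Thus $\hat K(\omega)\ge c(1+\omega^2)^{-2}$ for some $c>0$, and $g_*$ exists.

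Fix a smooth function $\zeta$ equal to 0 on $(-\infty,-1]$ and to 1 on $[0,\infty)$. For $a\ge2$, put $\phi_a(t)=S(t)\zeta(t-a)$. If $\psi$ is supported in $(a,\infty)$, then $\int\psi S=\int\psi\phi_a$. Applying Parseval's identity and completing the square gives
$$\Phi(\psi)\le\frac1{2\pi}\int\frac{|\hat\phi_a|^2}{\hat K}\le C\int_{a-1}^\infty\big(S^2+(S')^2+(S'')^2\big)\le C'S(a)^2 .$$
The last step uses that, on $[1,\infty)$, $S$ is $\Theta(t^{\kappa-1}e^{-t})$ and its first two derivatives are $O(t^{\kappa-1}e^{-t})$.

By (6), $V(a)\le C'S(a)^2$ for $a\ge2$. Since $V\le1$ and $\int S^2\,d(1/S)=1$, identity (7) gives $2\chi+1\le1/S(2)+C'<\infty$.

For $\kappa=2$, we have $S(t)=(1+t)e^{-t}$. The outer factor has Laplace transform $2/(1+z)^2$, so $g_*(t)=2te^{-t}$. Using $t^2/(1+t)=t-1+1/(1+t)$,
$$\chi=2\int_0^\infty\frac{t^2e^{-t}}{1+t}\,dt-1=2\int_0^\infty\frac{e^{-t}}{1+t}\,dt-1 .$$

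For uniform durations, $K(t)=(1-|t|)_+$ is the autocorrelation of $\mathbf 1_{[0,1]}$. The Laplace transform $(1-e^{-z})/z$ is outer, being a quotient of functions with positive real part in the right half-plane. So $g_*=\mathbf 1_{[0,1]}$, and $\chi=\infty$ because $\int_0^1(1-t)^{-1}dt$ diverges. Theorem 3 gives $G(\lambda)\to\infty$.

Finally, for $\lambda>1$, the function $g=\mathbf 1_{[0,1-1/\lambda]}$ is a certificate with $A=1-1/\lambda$ and $B=\log\lambda$. Since $\mu=1/2$, Theorem 1 gives $d(\lambda)\ge\lambda-2-\frac12\log\lambda$, and hence $G(\lambda)\le1+\frac12\log\lambda$. □
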